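\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,mathrsfs}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb E}
\newcommand{\Bet}{\mathrm{Beta}}

\title{An elementary derivation of the joint density of the top $k$ sample eigenvectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the globally convergent series of K.~Shimizu and H.~Wang for the joint density of the top $k$ eigenvectors of a Wishart matrix $W_p(n,\varSigma)$, for all $\varSigma>0$, $n>p-1$ and $1\le k\le p$. One change of variables and one Laplace expansion of a Vandermonde determinant give the density as a double series of nonnegative terms. Its convergence reduces to that of the exponential series. The formula of Shimizu and Wang follows on writing the coefficients, which are moments of a beta matrix, in the zonal basis. The Selberg--Jack integral is not used, and the few facts needed about zonal polynomials are proved from their definition.
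\end{abstract}

\section{Introduction}

Principal component analysis describes a multivariate sample through a few leading eigenvectors of its covariance matrix, and exact inference on these directions rests on their joint law. For a normal population with a general covariance matrix, that law was found only recently, by K.~Shimizu and H.~Wang \cite{SW}, as an everywhere convergent series of operator determinants. Their derivation draws on the duality theory of Jack polynomials and on an integral of Selberg type. One may ask whether the determinants and the convergence can be obtained by elementary means.

\subsection{Setting and earlier results}

Let $\varSigma$ be a $p\times p$ positive definite matrix, let $n>p-1$ be real, and fix $1\le k\le p$. Throughout,
\[
d=k-1,\quad m=p-k,\quad v=\frac{n-p-1}{2},\quad a=\frac{n-k}{2},\quad b=\frac{m+3}{2},\quad u=ma.
\]
A Wishart matrix $S\sim W_p(n,\varSigma)$ has the probability element \cite[Theorem 3.2.1]{Muirhead}
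\begin{equation}\label{eq:wishart}
\frac{|S|^{v}\,e^{-\tr(\varSigma^{-1}S)/2}}{2^{np/2}\varGamma_p(n/2)|\varSigma|^{n/2}}\,(dS),\qquad S>0.
\end{equation}
We seek the law of the unit eigenvectors $h_1,\dots,h_k$, taken up to sign, that belong to its $k$ largest eigenvalues $\lambda_1>\dots>\lambda_k$.

T.~W.~Anderson \cite{Anderson} treated scalar $\varSigma$. T.~Sugiyama treated general $\varSigma$ for $p=2$ \cite{Sug65} and for $k=1$ \cite{Sug66}. His series for $k=1$ alternates, and Ishizaki, Takeda, Yamada and Sugiyama \cite{Ishizaki} replaced it by a positive one. For general $k$, Shimizu and Wang obtained a locally convergent series \cite[Theorem 6.1]{SW} and, as their main result, a globally convergent one \cite[Theorem 6.2]{SW}. We know of no other proof for general $k$.

\subsection{The Vandermonde factor and our contribution}

The Vandermonde factor in the spectral Jacobian ties the leading eigenvalues to the $m$ nuisance eigenvalues. In \cite{SW}, the matrix $S$ is diagonalized completely and this factor is split into three parts. The mixed part is expanded in Jack polynomials by Macdonald's dual identity, and the nuisance eigenvalues are removed by Kadell's Selberg--Jack integral \cite{Kadell}. The Jack polynomials are then converted to Schur functions, from which a determinant is reassembled.

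Our proof rests on three observations.
\begin{enumerate}
\item The nuisance block need not be diagonalized. Written as $\lambda_k(I_m-X)$, it carries a matrix beta weight, and the normalizing constant can be read off.
\item The determinants in the answer are, up to a common factor, minors of the Vandermonde matrix of the differences $\lambda_i-\lambda_k$, $i\ne k$. One Laplace expansion produces them all. For $k=2$ this is just the expansion of a characteristic polynomial.
\item Every term of this expansion is nonnegative, so the convergent series appears at once.
\end{enumerate}
Jack polynomials play no part in these steps. They are needed only afterwards, to put the coefficients in the form given in \cite{SW}.

The contribution is this route and the positive series it yields. The individual tools are known. The substitution in the first observation is the matrix form of the complement transformation of \cite{SW}, and our convergence bound uses $X<I_m$ as theirs does. Lemma~\ref{lem:laplace} is the dual Cauchy identity for Schur functions, proved as in Bump and Gamburd \cite[Lemma 2]{BG}. Lemma~\ref{lem:basis} is equivalent to the case $\alpha=2$ of Macdonald's duality \cite[VI.5, VI.10]{Macdonald}, and its proof uses his automorphism. Lemma~\ref{lem:zonal} is due to James \cite{James} and Constantine \cite{Constantine}. Lemma~\ref{lem:jacobian} iterates Sugiyama's decomposition \cite{Sug66} in the angles of Tumura \cite{Tumura}.

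All four lemmas are proved below. Besides \eqref{eq:wishart}, we assume only basic facts on partitions and Schur functions, and the characterization of Jack polynomials that serves as their definition.

\subsection{Comparison with the formula of Shimizu and Wang}\label{sec:comparison}

Let $H_k$ be the orthogonal matrix of Section~\ref{sec:jacobian}, whose first $k$ columns are $h_1,\dots,h_k$. Let $\varSigma_m$ be the lower right $m\times m$ block of $H_k'\varSigma^{-1}H_k$, and put
\[
q_i=h_i'\varSigma^{-1}h_i,\qquad
\tilde q=(q_1,\dots,q_{k-1},\,q_k+\tr\varSigma_m),\qquad
\mathcal N=\frac{B_m(a,b)}{2^{np/2}\varGamma_p(n/2)|\varSigma|^{n/2}},
\]
where $B_m$ is the multivariate beta function. With $W_k=\{\lambda_1>\dots>\lambda_k>0\}$, let
\[
\varPhi_k(y)=\int_{W_k}e^{-y\cdot\lambda/2}\,d\lambda=\frac{2^k}{y_1(y_1+y_2)\cdots(y_1+\dots+y_k)},\qquad y\in(0,\infty)^k.
\]
As in \cite{SW}, the operator $\mathscr D_i^{z}=(-2\,\partial/\partial y_i)^z$ is defined for real $z$ by inserting $\lambda_i^z$ under the integral sign. Let $\mathcal P$ be the finite set of partitions with at most $d$ parts, each at most $m$. For $\sigma\in\mathcal P$ and an integer $r\ge0$, the operator determinant of \cite{SW} is
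\begin{equation}\label{eq:M}
\mathscr M_{\sigma,r}=\mathscr D_k^{\,v+u+m+r+|\sigma|}\prod_{i=1}^d\mathscr D_i^{\,v}\,
\det\Bigl((\mathscr D_i-\mathscr D_k)^{m+d+1-j-\sigma_{d+1-j}}\Bigr)_{i,j=1}^{d}\,\varPhi_k .
\end{equation}
We show that the density of $h_1,\dots,h_k$ is
\[
\mathcal N\sum_{r=0}^\infty\sum_{\sigma\in\mathcal P}\frac1{r!}\,
\E\Bigl[\bigl(\tfrac12\tr\varSigma_mX\bigr)^r s_{\sigma'}(X)\Bigr]\,\mathscr M_{\sigma,r}(\tilde q),
\]
where $X$ is a beta matrix and $s_{\sigma'}$ is a Schur function. The series of \cite{SW}, stated in full in Theorem~\ref{thm:main}, is this one with the expectation written in zonal polynomials.

Empty products and determinants equal one. If $m=0$, then $X$ is absent, $B_0=1$, and only $r=0$ and the empty partition contribute. With these conventions the proofs cover $k=1$ and $k=p$.

Sections~\ref{sec:schur} and~\ref{sec:zonal} treat Schur functions and zonal polynomials, Section~\ref{sec:jacobian} gives the change of variables, and Section~\ref{sec:density} derives the density. The positive series uses only Lemmas~\ref{lem:laplace} and~\ref{lem:jacobian}. Appendix~\ref{app:zonal} proves the textbook Lemma~\ref{lem:zonal}.

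\section{Schur Functions and the Vandermonde Determinant}\label{sec:schur}

We write $|\sigma|$, $\ell(\sigma)$ and $\sigma'$ for the weight, length and conjugate of a partition, and $\le$ for the dominance order, which conjugation reverses. A symmetric function of a matrix means that function of its eigenvalues. Put $\varDelta(z)=\prod_{i<j}(z_i-z_j)$. In $N\ge\ell(\sigma)$ variables, the Schur function is $s_\sigma(z)=\det(z_i^{\sigma_j+N-j})/\varDelta(z)$, a polynomial with nonnegative coefficients \cite[I.3, I.5]{Macdonald}. For $\sigma\in\mathcal P$, let
\[
D_\sigma(z_1,\dots,z_d)=\det\bigl(z_i^{\,m+d-j-\sigma_{d+1-j}}\bigr)_{i,j=1}^d
=\varDelta(z)\,s_{(m-\sigma_d,\dots,m-\sigma_1)}(z).
\]
Thus $D_\sigma(z)\ge0$ when $z_1>\dots>z_d>0$.

\begin{lemma}[Laplace expansion]\label{lem:laplace}
For $z\in\mathbb R^d$ and a symmetric $m\times m$ matrix $Y$,
\[
\varDelta(z)\prod_{i=1}^d|z_iI_m+Y|=\sum_{\sigma\in\mathcal P}s_{\sigma'}(Y)\,D_\sigma(z).
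\]
\end{lemma}

\begin{proof}
Regard the eigenvalues $y_1,\dots,y_m$ of $Y$ as indeterminates. The left side is $\varDelta(z,-y)/\varDelta(-y)$. The numerator is the determinant whose column $c$ holds the $(m+d-c)$th powers of $z_1,\dots,z_d,-y_1,\dots,-y_m$. Expand it along the first $d$ rows. A choice of $d$ columns has the form $c_j=j+\sigma_{d+1-j}$ for a unique $\sigma\in\mathcal P$. Its minor is $D_\sigma(z)$ and its sign is $(-1)^{|\sigma|}$. The other columns are $d+l-\sigma'_l$, $1\le l\le m$ \cite[I.(1.7)]{Macdonald}, so the complementary minor is
$\det\bigl((-y_i)^{\sigma'_l+m-l}\bigr)=(-1)^{|\sigma|}\varDelta(-y)\,s_{\sigma'}(y)$. The signs cancel.
\end{proof}

\section{Zonal Polynomials}\label{sec:zonal}

\subsection{Definitions}

On symmetric functions of degree $s$ in infinitely many variables, let $\langle\ ,\ \rangle_\alpha$ be the scalar product in which the power sums $p_\rho$ are orthogonal and $\langle p_\rho,p_\rho\rangle_\alpha=z_\rho\alpha^{\ell(\rho)}$. Here $z_\rho=\prod_i i^{n_i}n_i!$ if $\rho$ has $n_i$ parts equal to $i$. The Schur functions are orthonormal for $\alpha=1$ and unitriangular over the monomial basis in dominance order. The involution $\omega p_\rho=(-1)^{s-\ell(\rho)}p_\rho$ sends $s_\sigma$ to $s_{\sigma'}$ \cite[I.2--I.6]{Macdonald}.

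For $\alpha>0$, the Jack polynomials $J_\nu^{(\alpha)}$, $\nu\vdash s$, are the unique family such that \cite[Theorem 1.1]{Stanley}
\begin{itemize}
\item[(J1)] they are orthogonal for $\langle\ ,\ \rangle_\alpha$;
\item[(J2)] $J^{(\alpha)}_\nu=\sum_{\sigma\le\nu}K_{\nu\sigma}(\alpha)\,s_\sigma$ for some numbers $K_{\nu\sigma}(\alpha)$;
\item[(J3)] the coefficient of $p_1^s$ in the power sum expansion of $J^{(\alpha)}_\nu$ is one.
\end{itemize}
Condition (J3) says that $x_1\cdots x_s$ has coefficient $s!$, so this is the normalization of \cite{SW}. The zonal polynomials and their structure constants are defined by
\[
C_\nu=\frac{2^ss!}{\langle J^{(2)}_\nu,J^{(2)}_\nu\rangle_2}\,J^{(2)}_\nu,\qquad
C_\mu C_\nu=\sum_{\phi\,\vdash|\mu|+|\nu|}g_{\mu\nu}^\phi\,C_\phi .
\]
By (J3), $\langle p_1^s,J^{(2)}_\nu\rangle_2=2^ss!$. The orthogonal expansion of $p_1^s$ is therefore
\begin{equation}\label{eq:trace}
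p_1^s=\sum_{\nu\vdash s}C_\nu .
\end{equation}
By (J2), $C_\nu$ vanishes in $m$ variables if $\ell(\nu)>m$, and the remaining $C_\nu$ form a basis of the symmetric polynomials in $m$ variables.

\subsection{A change of basis}

\begin{lemma}\label{lem:basis}
For $\sigma\vdash s$, we have $\displaystyle s_{\sigma'}=\frac1{s!}\sum_{\nu\vdash s,\ \sigma\le\nu'}K_{\nu'\sigma}(1/2)\,C_\nu$.
\end{lemma}

\begin{proof}
By orthogonality, $s!\,s_{\sigma'}=\sum_\nu\kappa_{\nu\sigma}C_\nu$ with $\kappa_{\nu\sigma}=2^{-s}\langle s_{\sigma'},J^{(2)}_\nu\rangle_2$. Inverting (J2) shows that $\kappa_{\nu\sigma}=0$ unless $\nu\le\sigma'$, that is, unless $\sigma\le\nu'$. Define a linear map by $\omega_2p_\rho=2^{\ell(\rho)}\omega p_\rho$. On power sums one checks that
\[
\langle\omega F,G\rangle_2=\langle F,\omega_2G\rangle_1,\qquad
\langle\omega_2F,\omega_2G\rangle_{1/2}=\langle F,G\rangle_2 .
\]
The first identity gives $2^{-s}\omega_2J^{(2)}_\nu=\sum_{\sigma\le\nu'}\kappa_{\nu\sigma}s_\sigma$, so these functions, indexed by $\nu'$, satisfy (J2). The second gives (J1) with $\alpha=1/2$, and $\omega_2p_1^s=2^sp_1^s$ gives (J3). Hence they are the $J^{(1/2)}_{\nu'}$, and $\kappa_{\nu\sigma}=K_{\nu'\sigma}(1/2)$.
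\end{proof}

\subsection{Two averages}

For any $a,b>(m-1)/2$, let $\Bet_m(b,a)$ be the law on symmetric matrices with density
\[
B_m(a,b)^{-1}\,|X|^{b-(m+1)/2}\,|I_m-X|^{a-(m+1)/2},\qquad 0<X<I_m .
\]
It is invariant under orthogonal conjugation. The next lemma is standard \cite[Section 7.2]{Muirhead}. A direct proof is in Appendix~\ref{app:zonal}.

\begin{lemma}\label{lem:zonal}
Let $\ell(\phi)\le m$, and let $A$ and $X>0$ be symmetric $m\times m$ matrices.
\begin{itemize}
\item[\rm(i)] $C_\phi(X)>0$, and $C_\phi(X)\le C_\phi(I_m)$ if $X<I_m$.
\item[\rm(ii)] If $Q$ is uniform on $O(m)$, then $\E\,C_\phi(AQXQ')=C_\phi(A)C_\phi(X)/C_\phi(I_m)$.
\item[\rm(iii)] If $X\sim\Bet_m(b,a)$, then $\E\,C_\phi(X)=C_\phi(I_m)\,(b)_\phi/(a+b)_\phi$, where $(c)_\phi=\prod_j\bigl(c-\frac{j-1}2\bigr)_{\phi_j}$.
\end{itemize}
\end{lemma}

\section{Partial Diagonalization}\label{sec:jacobian}

We use the coordinates and sign convention of \cite[Section 5]{SW}. Let $R_j(\theta)$ be the rotation of $\mathbb R^p$ through the angle $\theta$ from the $j$th axis towards the $(j+1)$st. For angles $0<\theta_{ij}<\pi$, put $G_i=R_{p-1}(\theta_{ip})\cdots R_i(\theta_{i,i+1})$, with $G_p=I_p$, and
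\[
H_k=G_1\cdots G_k,\qquad (dH_k)=\prod_{i=1}^k\prod_{j=i+1}^p\sin^{p-j}\theta_{ij}\,d\theta_{ij}.
\]

\begin{lemma}\label{lem:jacobian}
Almost every symmetric matrix is uniquely of the form $S=H_k\diag(\lambda_1,\dots,\lambda_k,T)H_k'$, with $\lambda_1>\dots>\lambda_k$ and a symmetric block $T<\lambda_kI_m$. In these coordinates,
\[
(dS)=\varDelta(\lambda_1,\dots,\lambda_k)\prod_{i=1}^k|\lambda_iI_m-T|\;d\lambda\,(dT)\,(dH_k).
\]
\end{lemma}

\begin{proof}
The case $p=1$ is trivial. Let $k=1<p$ and write $G_1=(h,U)$. The angles $\theta_{1j}$ are spherical coordinates for $h$ on the hemisphere where its last entry is positive, with area element $(dH_1)$. For almost every $S$, the largest eigenvalue is simple and has exactly one unit eigenvector in that hemisphere. This gives existence and uniqueness. Since $G_1'dG_1$ is skew-symmetric, differentiation gives
\[
G_1'\,dS\,G_1=
\begin{pmatrix}
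d\lambda_1&*\\
(\lambda_1I-T)\,U'dh&\ dT+\varOmega T-T\varOmega
\end{pmatrix},\qquad \varOmega=U'dU .
\]
Orthogonal conjugation preserves $(dS)$, the entries of $U'dh$ are orthonormal components of $dh$, and $\varOmega$ involves only the $d\theta_{1j}$. The Jacobian is thus block triangular, and $(dS)=|\lambda_1I-T|\,d\lambda_1(dT)(dH_1)$.

The matrices $G_2,\dots,G_k$ are the same construction on the last $p-1$ coordinates. The general case follows by applying the case $k-1$ to $T$.
\end{proof}

\section{Joint Density of the Leading Eigenvectors}\label{sec:density}

\subsection{The nuisance block as a beta matrix}

In Lemma~\ref{lem:jacobian}, put $T=\lambda_k(I_m-X)$ and $\delta_i=\lambda_i-\lambda_k$ for $i\le d$. The region $S>0$ becomes $\lambda\in W_k$, $0<X<I_m$. Since $mv+m(m+1)/2=u$, we have
\begin{align*}
\tr(\varSigma^{-1}S)&=\tilde q\cdot\lambda-\lambda_k\tr\varSigma_mX,\\
|S|^v(dT)&=(\lambda_1\cdots\lambda_k)^v\,\lambda_k^u\,|I_m-X|^v\,(dX),\\
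\varDelta(\lambda)\prod_{i=1}^k|\lambda_iI_m-T|&=\lambda_k^m\,|X|\;\delta_1\cdots\delta_d\;\varDelta(\delta)\prod_{i=1}^d|\delta_iI_m+\lambda_kX| .
\end{align*}
The factor $|X|\,|I_m-X|^v$ is $B_m(a,b)$ times the $\Bet_m(b,a)$ density, and $a>(m-1)/2$ because $n>p-1$. From now on $X$ has this law. Collect the scalar factors in
\[
w(\lambda)=(\lambda_1\cdots\lambda_k)^v\,\lambda_k^{u+m}\,\delta_1\cdots\delta_d .
\]
Integrating \eqref{eq:wishart} over $\lambda$ and $X$ shows that $h_1,\dots,h_k$ have the probability element $f\,(dH_k)$, where
\begin{equation}\label{eq:integral}
f=\mathcal N\;\E\int_{W_k}w(\lambda)\,e^{-\tilde q\cdot\lambda/2}\;e^{\lambda_k\tr(\varSigma_mX)/2}\;
\varDelta(\delta)\prod_{i=1}^d|\delta_iI_m+\lambda_kX|\;d\lambda .
\end{equation}

\subsection{A positive series}

By the definition of the operators, \eqref{eq:M} reads
\begin{equation}\label{eq:Mint}
\mathscr M_{\sigma,r}(y)=\int_{W_k}w(\lambda)\,e^{-y\cdot\lambda/2}\,\lambda_k^{r+|\sigma|}\,D_\sigma(\delta)\,d\lambda .
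\end{equation}
The integrand is nonnegative, and the integral is finite for $y\in(0,\infty)^k$ because $v>-1$ and $u\ge0$.

\begin{theorem}[Positive series]\label{thm:positive}
Let $1\le k\le p$, $n>p-1$ and $\varSigma>0$. At every frame $h_1,\dots,h_k$,
\begin{equation}\label{eq:positive}
f=\mathcal N\sum_{r=0}^\infty\sum_{\sigma\in\mathcal P}\frac1{r!}\,
\E\Bigl[\bigl(\tfrac12\tr\varSigma_mX\bigr)^r s_{\sigma'}(X)\Bigr]\,\mathscr M_{\sigma,r}(\tilde q),
\end{equation}
and this is a convergent series of nonnegative terms.
\end{theorem}

\begin{proof}
In \eqref{eq:integral}, expand the second exponential in its power series and apply Lemma~\ref{lem:laplace} with $z=\delta$ and $Y=\lambda_kX$. All terms are nonnegative, so they may be integrated one by one, and \eqref{eq:Mint} gives \eqref{eq:positive}.

Since $0<X<I_m$, the expectation is at most $(\frac12\tr\varSigma_m)^rs_{\sigma'}(I_m)$. Summing the exponential series under the integral in \eqref{eq:Mint} turns $\tilde q$ back into $q$:
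\begin{equation}\label{eq:shift}
\sum_{r=0}^\infty\frac{(\frac12\tr\varSigma_m)^r}{r!}\,\mathscr M_{\sigma,r}(\tilde q)=\mathscr M_{\sigma,0}(q)<\infty .
\end{equation}
As $\mathcal P$ is finite, the series converges.
\end{proof}

\subsection{The series in zonal polynomials}

Following \cite{SW}, put
\begin{equation}\label{eq:B}
\widetilde B_{\mu\nu}=\sum_{\substack{\phi\,\vdash|\mu|+|\nu|\\ \ell(\phi)\le m}}g_{\mu\nu}^\phi\,\frac{(b)_\phi}{(a+b)_\phi}\,C_\phi(I_m).
\end{equation}
By Lemma~\ref{lem:zonal}(iii), $\widetilde B_{\mu\nu}=\E[C_\mu(X)C_\nu(X)]$.

\begin{theorem}[{Shimizu and Wang \cite[Theorem 6.2]{SW}}]\label{thm:main}
Let $1\le k\le p$, $n>p-1$ and $\varSigma>0$. Then $h_1,\dots,h_k$ have the joint probability element $f\,(dH_k)$, where
\begin{equation}\label{eq:main}
f=\mathcal N\sum_{r=0}^\infty\sum_{\substack{\mu\vdash r\\ \ell(\mu)\le m}}
\frac{C_\mu(\frac12\varSigma_m)}{r!\,C_\mu(I_m)}
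\sum_{s=0}^{md}\frac1{s!}
\sum_{\substack{\nu\vdash s,\ \nu_1\le d\\ \ell(\nu)\le m}}\widetilde B_{\mu\nu}
\sum_{\substack{\sigma\vdash s,\ \sigma\le\nu'\\ \ell(\sigma)\le d}}
K_{\nu'\sigma}(1/2)\,\mathscr M_{\sigma,r}(\tilde q)
\end{equation}
and $\mathscr M_{\sigma,r}$ is the operator determinant \eqref{eq:M}. The series converges absolutely for every $\varSigma>0$ and every frame.
\end{theorem}

\begin{proof}
Fix $r$ and $\sigma\in\mathcal P$, and let $s=|\sigma|$. Orthogonal conjugation changes neither the law of $X$ nor $s_{\sigma'}(X)$. Hence \eqref{eq:trace} and Lemma~\ref{lem:zonal}(ii), followed by Lemma~\ref{lem:basis}, give
\begin{align*}
\E\Bigl[\bigl(\tfrac12\tr\varSigma_mX\bigr)^rs_{\sigma'}(X)\Bigr]
&=\sum_{\substack{\mu\vdash r\\ \ell(\mu)\le m}}\frac{C_\mu(\frac12\varSigma_m)}{C_\mu(I_m)}\,\E\bigl[C_\mu(X)s_{\sigma'}(X)\bigr]\\
&=\sum_{\substack{\mu\vdash r\\ \ell(\mu)\le m}}\frac{C_\mu(\frac12\varSigma_m)}{C_\mu(I_m)}\,\frac1{s!}
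\sum_{\substack{\nu\vdash s,\ \sigma\le\nu'\\ \ell(\nu)\le m}}K_{\nu'\sigma}(1/2)\,\widetilde B_{\mu\nu}.
\end{align*}
Insert this in \eqref{eq:positive}. The relation $\sigma\le\nu'$ implies $\sigma_1\le\ell(\nu)$ and $\nu_1\le\ell(\sigma)$, so the pairs $(\nu,\sigma)$ that occur are exactly those in \eqref{eq:main}.

Lemma~\ref{lem:zonal}(i) gives $C_\mu(\frac12\varSigma_m)>0$ and $0\le\widetilde B_{\mu\nu}\le C_\mu(I_m)C_\nu(I_m)$. By \eqref{eq:trace}, for each of the finitely many pairs $(\nu,\sigma)$, the sum of absolute values over $r$ and $\mu$ is at most a constant times \eqref{eq:shift}.
\end{proof}

\subsection{The alternating series}

The local formula \cite[Theorem 6.1]{SW} was not needed above. It comes from the same integral, expanded in $I_m-X$.

\begin{corollary}
If $q_1+\dots+q_k>\tr\varSigma_m$, then \eqref{eq:main} remains valid and absolutely convergent when $C_\mu(\frac12\varSigma_m)$ is replaced by $C_\mu(-\frac12\varSigma_m)$, the factor $(b)_\phi$ in \eqref{eq:B} by $(a)_\phi$, and $\mathscr M_{\sigma,r}(\tilde q)$ by
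\[
(-1)^s\,\mathscr D_k^{\,v+u+m+r+s}\prod_{i=1}^d\bigl\{\mathscr D_i^{\,v}(\mathscr D_i-\mathscr D_k)\bigr\}\,
D_\sigma(\mathscr D_1,\dots,\mathscr D_d)\,\varPhi_k(q).
\]
\end{corollary}

\begin{proof}
Put $\bar X=I_m-X\sim\Bet_m(a,b)$. In \eqref{eq:integral}, the exponentials combine to $e^{-q\cdot\lambda/2}e^{-\lambda_k\tr(\varSigma_m\bar X)/2}$, while $\delta_iI_m+\lambda_kX=\lambda_iI_m-\lambda_k\bar X$ and $\varDelta(\delta)=\varDelta(\lambda_1,\dots,\lambda_d)$. Expand the second exponential, apply Lemma~\ref{lem:laplace} with $z=(\lambda_1,\dots,\lambda_d)$ and $Y=-\lambda_k\bar X$, and rewrite the moments as in the last proof. Before and after this rewriting, the absolute values of the integrands sum to at most $w(\lambda)$ times a polynomial in $\lambda$ times
\[
e^{-(q\cdot\lambda-\lambda_k\tr\varSigma_m)/2}
=\exp\Bigl\{-\tfrac12\sum_{i\le d}q_i\delta_i-\tfrac12\bigl(q_1+\dots+q_k-\tr\varSigma_m\bigr)\lambda_k\Bigr\}.
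\]
This bound is integrable over $W_k$, so Fubini's theorem applies.
\end{proof}

\appendix

\section{Proof of the Zonal Averages}\label{app:zonal}

We prove Lemma~\ref{lem:zonal} from (J1)--(J3). The argument combines Constantine's comparison of leading terms \cite{Constantine}, the triangular expectation operators of Takemura \cite{Takemura}, and Kshirsagar's factorization of the beta law \cite{Kshirsagar}, \cite[Theorem 3.3.3]{Muirhead}.

For an $m\times m$ matrix $Y>0$, let $Y_j$ be its leading $j\times j$ block. Its pivots are $\tau_j=|Y_j|/|Y_{j-1}|$, and $0<\tau_j\le y_{jj}$. Put $\tau^\phi(Y)=\prod_j\tau_j^{\phi_j}$. We claim that if $Y>0$ is random, has all moments, and has a law invariant under orthogonal conjugation, then for symmetric $A$,
\begin{equation}\label{eq:eigen}
\E\,C_\phi(AY)=C_\phi(A)\,\E\,\tau^\phi(Y).
\end{equation}
By invariance, $(\mathcal LF)(A)=\E F(AY)$ defines an operator on the homogeneous symmetric polynomials of degree $s=|\phi|$ in $m$ variables. We show that its matrix is both triangular and symmetric.

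\emph{Triangularity.} Take $A=\diag(t_1,\dots,t_m)$ and order monomials lexicographically. The elementary symmetric function $e_j(AY)$ is a sum of principal minors, with leading term $t_1\cdots t_j|Y_j|$. So $e_{\phi'}=\prod_ie_{\phi'_i}$ has leading term $t^\phi$, and $\mathcal Le_{\phi'}$ has leading term $t^\phi\,\E\,\tau^\phi(Y)$. Thus $\mathcal L$ is triangular in the basis $e_{\phi'}$, with diagonal entries $\E\,\tau^\phi(Y)$. By (J2), the same holds in the basis $C_\phi$.

\emph{Symmetry.} Let $Z$ be an $m\times m$ matrix of independent standard normal variables, independent of $Y$. For small symmetric $A$ and $B$ with eigenvalues $x_i$ and $y_j$,
\[
\E\,e^{\tr(AZBZ')/2}=\prod_{i,j}(1-x_iy_j)^{-1/2}
=\exp\sum_{l\ge1}\frac{p_l(A)p_l(B)}{2l}
=\sum_\rho\frac{p_\rho(A)p_\rho(B)}{\langle p_\rho,p_\rho\rangle_2}.
\]
In each degree, the last sum is the same for every orthogonal basis. Therefore
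\begin{equation}\label{eq:kernel}
\frac{\E(\tr AZBZ')^s}{2^ss!}=\sum_{\phi\vdash s}\frac{C_\phi(A)C_\phi(B)}{\langle C_\phi,C_\phi\rangle_2}.
\end{equation}
Applying $\mathcal L$ in the variable $A$ replaces $Z$ on the left by $V=Y^{1/2}Z$. The law of $V$ is invariant under left and right multiplication by $O(m)$, so by the singular value decomposition $V'$ has the same law. The result is therefore symmetric in $A$ and $B$. This says that $\mathcal L$ has a symmetric matrix in the basis $C_\phi/\langle C_\phi,C_\phi\rangle_2^{1/2}$, $\ell(\phi)\le m$. A symmetric triangular matrix is diagonal, and \eqref{eq:eigen} follows.

\emph{Parts (i) and (ii).} Put $B=I_m$ in \eqref{eq:kernel}. By \eqref{eq:trace} and \eqref{eq:eigen}, the coefficient of $C_\phi(A)$ on the left is $\E\,\tau^\phi(ZZ')/(2^ss!)$, so $C_\phi(I_m)>0$. Now take $Y=QXQ'$ in \eqref{eq:eigen}. The choice $A=I_m$ gives $C_\phi(X)=C_\phi(I_m)\,\E\,\tau^\phi(QXQ')$, which proves (i). A general $A$ then gives (ii).

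\emph{Part (iii).} By \eqref{eq:eigen} with $A=I_m$, it suffices to show that $\E\,\tau^\phi(X)=(b)_\phi/(a+b)_\phi$. Put $P=X_{m-1}$, and write the first $m-1$ entries of the last column of $X$ as $\{P(I-P)\}^{1/2}\xi$. Since $P^{-1}+(I-P)^{-1}=\{P(I-P)\}^{-1}$, Schur complements give
\[
|X|=|P|\,\tau_m,\qquad |I_m-X|=|I-P|\,(1-\tau_m-\xi'\xi).
\]
The Jacobian of $(P,\xi,\tau_m)\mapsto X$ is $|P(I-P)|^{1/2}$, so the density in these variables is proportional to
\[
|P|^{b-m/2}|I-P|^{a-m/2}\cdot\tau_m^{\,b-(m+1)/2}(1-\tau_m-\xi'\xi)^{a-(m+1)/2}
\]
on $0<P<I$, $0<\tau_m<1-\xi'\xi$. Integration over $\xi\in\mathbb R^{m-1}$ turns the last factor into a multiple of $(1-\tau_m)^{a-1}$. Hence $P\sim\Bet_{m-1}(b,a)$ is independent of $\tau_m\sim\Bet_1(b-\frac{m-1}2,a)$. By induction, the pivots are independent with $\tau_j\sim\Bet_1(b-\frac{j-1}2,a)$, and
\[
\E\,\tau^\phi(X)=\prod_{j=1}^m\frac{(b-\frac{j-1}2)_{\phi_j}}{(a+b-\frac{j-1}2)_{\phi_j}}=\frac{(b)_\phi}{(a+b)_\phi}.
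\]
This completes the proof of Lemma~\ref{lem:zonal}. \qed

\end{document}
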